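# Optimal Regret for On-Policy Imitation of a Fluctuating Supervisor

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervisor that is still learning gives labels that differ from its final labels. Existing regret bounds for this setting charge for the size of each difference, even when the differences cancel over time. We determine, up to constants, the regret that these errors force. Under the assumptions of Balakrishna et al. (2019a), we replace their sum of absolute errors by a quadratic function of *signed* error sums over dyadic time blocks. The bound is attained by Multiscale Anchored Gradient descent (MAG), which uses one gradient per iteration and $O(\log N)$ moving averages. For every profile of errors across time scales, we prove a matching lower bound against all learners, already with scalar actions. For example, suppose the errors never shrink but grow only like $\sqrt m$ when summed over $m$ iterations. Then the optimal regret is $\Theta(\log^3N)$. In this case, bounds based on absolute or squared errors are linear in $N$, and DAgger and gradient descent with step size proportional to $1/i$ can suffer polynomial regret.

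## 1. Introduction

An on-policy imitation learner runs its own policy and asks a supervisor to label the states it reaches (Ross et al., 2011). When the supervisor is a person practicing a task, or a planner whose model is being refitted, the labels change during training. Balakrishna et al. (2019a) proposed to measure regret against the final supervisor $\psi_N$, although iteration $i$ is labeled by $\psi_i$. For online gradient descent (OGD) on strongly convex losses, they proved

$$\mathrm{Regret}_N\le \frac{2G^2\delta^2}{\alpha}(1+\log N)+2GD\sum_{i=1}^N\varepsilon_i. \tag{1}$$

Here $\varepsilon_i$ is the mean distance between the labels of $\psi_i$ and $\psi_N$ at iteration $i$. The constants are defined in Section 3.

Later work on corrupted feedback showed how to use curvature to replace $\varepsilon_i$ by $\varepsilon_i^2$ (van der Hoeven et al., 2022). If only the sizes of the errors are known, this dependence cannot be improved in general. But sizes do not distinguish a supervisor that is consistently wrong from one that fluctuates around the right answer.

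We study what the second kind of supervisor costs. The difficulty is that errors which cancel in their sum need not cancel in the regret, because they can be correlated with the learner's own movement. We give a learner whose movement at each time scale contributes a negative term to its regret bound. This term pays for the correlation.

We make three contributions:

1. A regret bound that holds for every sequence of states and supervisors. Up to universal constants it implies (1) and the squared-error bound, and it can be logarithmic when both are polynomial.
2. A matching lower bound for every error profile, valid against randomized learners that may play arbitrary actions.
3. A separation showing that neither DAgger nor a constant rescaling of OGD's step size achieves the new bound.

## 2. Related Work

We review changing and noisy supervisors, online learning with inexact gradients, and the origins of our techniques.

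### 2.1. Learning from Changing and Noisy Supervisors

Balakrishna et al. (2019b) extend (1) to a reduction: regret against $\psi_N$ is at most regret on the observed labels plus $4\delta\sum_i\varepsilon_i$. They also treat dynamic regret, which we do not. Sriraman et al. (2026) and Lee et al. (2026) study a fixed expert in a finite policy class whose actions are randomly corrupted. We assume neither realizability nor a probabilistic model of the errors.

### 2.2. Online Learning with Inexact Gradients

The closest result is that of van der Hoeven et al. (2022). For expert advice and linear regression, they retain a negative multiple of the squared distance to the comparator and use it to pay only for squared corruptions. Their argument carries over to OGD with a doubled step size, and we use it at the longest time scale. Zhang and Cutkosky (2025) cancel corruption terms with added regularizers in unconstrained problems.

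Cancellation through partial sums is used in private online learning (Thakurta and Smith, 2013; Kairouz et al., 2021). It also appears in the optimization of a fixed objective with error feedback or correlated noise (Stich and Karimireddy, 2020; Koloskova et al., 2023). In our setting, summation by parts gives a bound that is linear in the partial sums of the errors. Section 5 shows that this too can be polynomially larger than the optimum.

### 2.3. Averaging and Dyadic Methods

Pulling an iterate toward a moving average is the idea behind elastic averaging SGD (Zhang et al., 2015). We use one average per time scale. Our sum over scales resembles the condition of Maxwell and Woodroofe (2000) and the maximal inequality of Peligrad and Utev (2005) for stationary sequences.

The lower bound recenters labels at their running mean, as in minimax analyses of quadratic games (Takimoto and Warmuth, 2000; Abernethy et al., 2008). It also hides information for a block of rounds, as in prediction with delay (Weinberger and Ordentlich, 2002). Its new element is a coupling under which the contributions of different scales add *before* they are squared.

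## 3. Fluctuating Supervisor Framework and Analysis

We use the protocol and regret of Balakrishna et al. (2019a), with a finer measure of the supervisor's error. Minibatches and supervisors may depend arbitrarily on the learner's policies.

### 3.1. Definitions

1. **Learner and supervisor.** At iteration $i$, the learner runs a policy $\pi_{\theta_i}$, differentiable in its parameter $\theta_i\in\mathcal K$. It obtains a minibatch $X_i$ of states, labeled by $\psi_i$.

2. **Loss and regret.** With $l_i(\pi,\psi)=\mathbb E_{s\in X_i}\|\pi(s)-\psi(s)\|^2$,
$$\mathrm{Regret}_N=\sum_{i=1}^N l_i(\pi_{\theta_i},\psi_N)-\min_{\theta\in\mathcal K}\sum_{i=1}^N l_i(\pi_\theta,\psi_N).$$

3. **Errors.** With $G$ as in Assumption 4, the absolute and signed errors are
$$\varepsilon_i=\mathbb E_{s\in X_i}\|\psi_N(s)-\psi_i(s)\|,\qquad e_i=\frac1G\,\mathbb E_{s\in X_i}\big[\nabla_\theta\pi_{\theta_i}(s)^\top(\psi_N(s)-\psi_i(s))\big].$$
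We set $e_i=0$ for $i>N$. The learner observes neither quantity.

4. **Epochs and blocks.** Let $M=\lfloor\log_2N\rfloor$. For $0\le k\le M$, epoch $k$ is $T_k=\{2^k,\dots,2^{k+1}-1\}$. For $0\le j\le k$, let $\mathcal I_{k,j}$ be its partition into consecutive *blocks* of length $2^j$.

5. **Error profile.** The error of epoch $k$ at scale $j$ is
$$\sigma_{k,j}=\Bigg(2^{-k}\sum_{I\in\mathcal I_{k,j}}\Big\|\sum_{i\in I}e_i\Big\|^2\Bigg)^{1/2}.$$

A constant error of size $\varepsilon$ has $\sigma_{k,j}=2^{j/2}\varepsilon$. An error that alternates in sign has $\sigma_{k,j}=0$ for all $j\ge1$.

### 3.2. Assumptions

We make the four assumptions under which (1) was proved.

1. **Strong convexity.** For each $i$ and $\psi\in\{\psi_i,\psi_N\}$, the map $\theta\mapsto l_i(\pi_\theta,\psi)$ is $\alpha$-strongly convex on $\mathcal K$.
2. **Parameter set.** $\mathcal K$ is compact and convex, with diameter at most $D$.
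3. **Action set.** All policies and supervisors take values in a set of diameter at most $\delta$.
4. **Jacobian.** The operator norm of $\nabla_\theta\pi_\theta(s)$ is at most $G$ for all $s$ and all $\theta\in\mathcal K$.

Loss gradients therefore have norm at most $2G\delta$, and $\|e_i\|\le\varepsilon_i\le\delta$.

Call a nonnegative array $b=(b_{k,j})$ *admissible* if $b_{k,0}\le\delta$ and $b_{k,j+1}\le\sqrt2\,b_{k,j}$. Every error profile is admissible, because $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. We write $B_k=\sum_{j=0}^k b_{k,j}$.

### 3.3. Regret Analysis

MAG is described in Section 4. For each epoch it takes a probability vector $(a_{k,0},\dots,a_{k,k})$, which divides its protection among the time scales. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 1.** *Under Assumptions 1–4, every run of MAG satisfies*
$$\mathrm{Regret}_N\le\frac{G^2}{\alpha}\sum_{k=0}^M\Bigg(16\delta^2+200\sum_{j=0}^k\frac{\sigma_{k,j}^2}{a_{k,j}}\Bigg).\tag{2}$$
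*In particular, if $\sigma_{k,j}\le b_{k,j}$ for all $k,j$, then the weights $a_{k,j}=b_{k,j}/B_k$ (arbitrary when $B_k=0$) give*
$$\mathrm{Regret}_N\le\frac{G^2}{\alpha}\sum_{k=0}^M\big(16\delta^2+200B_k^2\big).\tag{3}$$
*For any set $J$ of iterations, (2) remains true if the profile is computed with $e_i=0$ on $J$ and $2\min\{\delta,GD\}\sum_{i\in J}\varepsilon_i$ is added to the right side.*

The proof is in Section 7.1. The next theorem shows that (3) is optimal for every profile.

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Fix $G,\delta>0$, $N\ge2$, and an admissible array $b$. Consider the policies $\pi_\theta(s)=G\theta$ ranging over the action set $[-\delta/2,\delta/2]$, for which $\alpha=2G^2$. There are a state sequence and a distribution over supervisor sequences such that:*

1. *Every realization has $|\sum_{i\in I}e_i|\le2^{j/2}b_{k,j}$ for all $I\in\mathcal I_{k,j}$, and hence $\sigma_{k,j}\le b_{k,j}$.*
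2. *Every learner has*
$$\mathbb E\,\mathrm{Regret}_N\ge c_0\,\frac{G^2}{\alpha}\sum_{k=0}^{M-1}\big(\delta^2+B_k^2\big).$$

The proof is in Section 7.2. Only the last, possibly incomplete, epoch is omitted. When $N$ is a power of two, that epoch has no error, since $e_N=0$. The two theorems then match up to a universal constant.

The learner need not know the profile to benefit. Define the *default weights* by
$$a_{k,j}\ \propto\ \frac1{k+1}+\frac1{(j+1)(j+2)}+\frac1{(k-j+1)(k-j+2)}.$$
Below, $\lesssim$ hides a universal constant.

**Corollary 1.** *MAG with the default weights has all three of the following guarantees.*

*(a) On every run,*
$$\mathrm{Regret}_N\lesssim\frac{G^2\delta^2}{\alpha}\log(2N)+\sum_{i=1}^N\min\Big\{GD\varepsilon_i,\ \delta\varepsilon_i,\ \frac{G^2\varepsilon_i^2}{\alpha}\Big\}.$$

*(b) On every run, the regret is at most $3(M+1)$ times the right side of (3) evaluated at the realized profile $b=\sigma$.*

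*(c) Suppose $e_i=e_i'+e_i''$, where both parts vanish for $i>N$ and $\mathbb E\|\sum_{i\in I}e_i''\|^2\le\nu^2|I|$ for every block $I$. Then*
$$\mathbb E\,\mathrm{Regret}_N\lesssim\frac{G^2}{\alpha}\Big(\delta^2\log(2N)+\mathbb E\sum_{i}\|e_i'\|^2+\nu^2\log^3(2N)\Big).$$

The proof is in Section 7.3. Part (a) recovers the earlier bounds. Part (c) addresses stochastic supervisors, which Balakrishna et al. (2019a) left for future work. It requires neither independence nor a martingale structure. In all the upper bounds, $\psi_N$ may be replaced by any reference supervisor satisfying the assumptions, such as a noiseless version of the final one.

## 4. Multiscale Anchored Gradient Descent (MAG)

MAG keeps *anchors* $v^0,v^1,\dots$, where $v^j$ averages roughly the last $2^j$ parameters. Each gradient step is accompanied by a pull toward the anchors. We write $\Pi_{\mathcal K}$ for Euclidean projection and set $\lambda_j=2^{-j-2}$.

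**Algorithm 1: MAG**

Start from any $\theta_1\in\mathcal K$ and set $v_1^0=\theta_1$. For $i=1,2,\dots$, with $k$ such that $i\in T_k$:

1. Run $\pi_{\theta_i}$, obtain labels from $\psi_i$, and compute $g_i=\nabla_\theta l_i(\pi_{\theta_i},\psi_i)$.
2. With $d_i^j=\theta_i-v_i^j$ for $0\le j\le k$, set
$$\theta_{i+1}=\Pi_{\mathcal K}\Big(\theta_i-\frac4{\alpha i}g_i-\sum_{j=0}^k a_{k,j}\lambda_jd_i^j\Big),\qquad v_{i+1}^j=v_i^j+\Big(\lambda_j+\frac1i\Big)d_i^j.$$
3. If $i$ is the last index of $T_k$, replace $\theta_{i+1}$ by $\frac12\big(\theta_{i+1}+\sum_ja_{k,j}v_{i+1}^j\big)$. Set all $k+2$ anchors of the next epoch to this point.

All parameters and anchors stay in $\mathcal K$, because $d_1^0=0$ and $\lambda_j+1/i\le3/4$ for $i\ge2$. An iteration uses one gradient, one projection and $O(\log N)$ vector operations. MAG does not need to know $N$ and never requests new labels for old states.

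To see why the anchors help, consider errors that sum to zero over a block. They affect the regret only through the variation of $\theta_i$ within that block. Such variation separates $\theta_i$ from the anchor of the corresponding scale. The pull between the two then lowers a potential function, which offsets the effect of the errors.

## 5. Comparison of Rates

For $p\ge0$ and $h\in[0,1]$, say that the errors have *type $(p,h)$* if
$$\Big\|\sum_{i\in I}e_i\Big\|\le\delta\,2^{-kp}|I|^h\quad\text{for every block }I\subseteq T_k.$$
The exponent $p$ measures how fast the supervisor improves, and smaller $h$ means more cancellation. The convergence condition $\varepsilon_i\le\delta i^{-p}$ implies type $(p,1)$.

**Corollary 2.** *For errors of type $(p,h)$, MAG with the default weights has regret at most a constant, depending only on $p$ and $h$, times*
$$\frac{G^2\delta^2}{\alpha}\times\begin{cases}N^{2(h-p)-1}&\text{if }h-p>1/2,\\ \log^3N&\text{if }(p,h)=(0,1/2),\\ \log N&\text{otherwise,}\end{cases}$$
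*for all $N\ge2$. On the policy class of Theorem 2, no learner improves any of these orders, even if it knows $p$ and $h$.*

The proof is in Section 7.3.

For a further baseline, let $S_i=\sum_{t\le i}e_t$. The OGD iterates behind (1) move by at most $2G\delta/(\alpha i)$ per step. Summation by parts therefore replaces the last term of (1) by $2GD\|S_N\|+(4G^2\delta/\alpha)\sum_i\|S_i\|/i$. Table 1 compares the four bounds.

*Table 1. Orders of the regret bounds when $\varepsilon_i$ is of order $i^{-p}$.*

| Type $(p,h)$ | Absolute errors (1) | Squared errors | Summation by parts | MAG (optimal) |
|---|---|---|---|---|
| $(1/2,\,1)$ | $N^{1/2}$ | $\log N$ | $N^{1/2}$ | $\log N$ |
| $(1/4,\,3/4)$ | $N^{3/4}$ | $N^{1/2}$ | $N^{1/2}$ | $\log N$ |
| $(0,\,1/2)$ | $N$ | $N$ | $N^{1/2}$ | $\log^3N$ |
| $(0,\,3/4)$ | $N$ | $N$ | $N^{3/4}$ | $N^{1/2}$ |

A sharper analysis of the standard algorithms cannot close the gap.

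**Proposition 1.** *Fix $c>0$. For all sufficiently large powers of two $N$, there is a scalar instance of type $(0,1/2)$ on which OGD, started at $0$ with step size $c/(\alpha i)$, has regret $\Omega(N^{1/3})$. The implied constant depends on $c$. The same lower bound holds for DAgger.*

The proof is in Section 7.4.

## 6. Conclusion

For strongly convex imitation losses, the optimal regret against the final supervisor is governed by signed error sums across time scales. In each epoch, the scales contribute the square of their sum. A gradient method with logarithmically many anchors attains this rate, and the supervisor need not converge for the regret to be polylogarithmic.

Our results concern the surrogate loss on arbitrary minibatch sequences, and the lower bound uses policies with $\alpha=2G^2$. Particular dynamics or policy classes may allow smaller regret. The default weights are optimal in order for every type $(p,h)$, but our bound for them can lose a factor of $\log N$ on irregular profiles. We leave open whether one learner can remove this factor for all profiles at once. We have not optimized the constants or tested MAG experimentally.

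## 7. Appendix

### 7.1. Proof of Theorem 1

Fix $u\in\mathcal K$ and put $L=2G\delta$. The two lemmas below concern Algorithm 1, run to the end of epoch $M$ on arbitrary vectors $g_i$ with $\|g_i\|\le L$. Define
$$U_k=\sum_{i\in T_k}\|\theta_i-u\|^2,\qquad V_{k,j}=2^{k-j}\sum_{i\in T_k}\|d_i^j\|^2.$$

The first lemma shows that movement relative to the anchors lowers the regret.

**Lemma 1.**
$$\sum_{k=0}^M\sum_{i\in T_k}\langle g_i,\theta_i-u\rangle\le\sum_{k=0}^M\Big(\frac{4L^2}\alpha+\frac\alpha4U_k-\frac\alpha{32}\sum_{j=0}^ka_{k,j}V_{k,j}\Big).$$

*Proof.* For $i\in T_k$, abbreviate
$$a_j=a_{k,j},\quad \eta=\frac4{\alpha i},\quad\beta_j=\lambda_j+\frac1i,\quad\rho=\|\theta_i-u\|^2,\quad\rho_j=\|v_i^j-u\|^2.$$
Define the potential $\Phi_i=\rho+\sum_ja_j\rho_j$.

Let $\theta^+$ and $v^{j,+}$ be the points produced by step 2. We use that projection is nonexpansive, together with
$$2\langle d_i^j,\theta_i-u\rangle=\|d_i^j\|^2+\rho-\rho_j,\qquad \Big\|\eta g_i+\sum_ja_j\lambda_jd_i^j\Big\|^2\le2\eta^2L^2+2\sum_ja_j\lambda_j^2\|d_i^j\|^2.$$
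These give
$$\|\theta^+-u\|^2\le\rho-2\eta\langle g_i,\theta_i-u\rangle+2\eta^2L^2-\sum_ja_j\Big[\lambda_j(\rho-\rho_j)+(\lambda_j-2\lambda_j^2)\|d_i^j\|^2\Big].$$
For the anchors we have the identity
$$\|v^{j,+}-u\|^2=\rho_j+\beta_j(\rho-\rho_j)-\beta_j(1-\beta_j)\|d_i^j\|^2.$$

If $i\ge2$, then $\lambda_j\le\beta_j\le3/4\le1-\lambda_j$. Hence $\beta_j(1-\beta_j)\ge\lambda_j(1-\lambda_j)$, and
$$\lambda_j-2\lambda_j^2+\beta_j(1-\beta_j)\ge2\lambda_j-3\lambda_j^2\ge\lambda_j.$$
If $i=1$, this coefficient is irrelevant because $d_1^0=0$.

Step 3 cannot increase the potential. It changes the potential to twice the squared distance from $u$ to the averaged point, and by convexity this is at most $\|\theta^+-u\|^2+\sum_ja_j\|v^{j,+}-u\|^2$.

Now add the bounds, using $\beta_j-\lambda_j=1/i$ and $\sum_ja_j(\rho-\rho_j)=2\rho-\Phi_i$:
$$\Phi_{i+1}\le\Big(1-\frac1i\Big)\Phi_i+\frac{2\rho}i-2\eta\langle g_i,\theta_i-u\rangle+2\eta^2L^2-\sum_ja_j\lambda_j\|d_i^j\|^2.$$
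Multiplying by $1/(2\eta)=\alpha i/8$ yields
$$\langle g_i,\theta_i-u\rangle\le\frac\alpha8\big[(i-1)\Phi_i-i\Phi_{i+1}\big]+\frac\alpha4\rho+\frac{4L^2}{\alpha i}-\frac\alpha8\sum_ja_j\,i\lambda_j\|d_i^j\|^2.$$
Sum over $i$. The bracketed terms telescope to a nonpositive number. The claim follows from $\sum_{i\in T_k}1/i\le1$ and $i\lambda_j\ge2^{k-j}/4$. ∎

The second lemma bounds the effect of the errors by the same movement terms.

**Lemma 2.** *For any sequence $(e_i)$ with profile $\sigma$, and every epoch $k$,*
$$\Big|\sum_{i\in T_k}\langle e_i,\theta_i-u\rangle\Big|\le\sigma_{k,k}\sqrt{U_k}+\frac52\sum_{j=0}^{k-1}\sigma_{k,j}\sqrt{V_{k,j}}.$$

*Proof.* Equip vector sequences indexed by $T_k$ with the inner product $\sum_i\langle x_i,y_i\rangle$ and its norm $\|\cdot\|_2$. Let $P_j$ replace a sequence by its mean on each block of $\mathcal I_{k,j}$. These are orthogonal projections with $P_0=\mathrm{Id}$ and $P_jP_{j+1}=P_{j+1}$. Consequently,
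$$\mathrm{Id}=P_k+\sum_{j<k}P_j(\mathrm{Id}-P_{j+1}).$$
Also, $\|P_je\|_2^2=2^{k-j}\sigma_{k,j}^2$, and $\mathrm{Id}-P_{j+1}$ annihilates constant sequences. Cauchy–Schwarz gives
$$\Big|\sum_{i\in T_k}\langle e_i,\theta_i-u\rangle\Big|\le\sigma_{k,k}\sqrt{U_k}+\sum_{j<k}2^{(k-j)/2}\sigma_{k,j}\,\|(\mathrm{Id}-P_{j+1})\theta\|_2.\tag{4}$$

Fix $j<k$ and a block $I\in\mathcal I_{k,j+1}$ with first index $i_0$. On this block, the update rate of anchor $j$ is at most $2^{-j-2}+2^{-k}\le3/(2|I|)$. Thus, for $i\in I$,
$$\|v_i^j-v_{i_0}^j\|\le\frac3{2|I|}\sum_{t\in I}\|d_t^j\|\le\frac{3}{2\sqrt{|I|}}\Big(\sum_{t\in I}\|d_t^j\|^2\Big)^{1/2}.$$
Since $\theta_i-v_{i_0}^j=d_i^j+(v_i^j-v_{i_0}^j)$, the triangle inequality implies
$$\sum_{i\in I}\|\theta_i-v_{i_0}^j\|^2\le\frac{25}4\sum_{i\in I}\|d_i^j\|^2.$$
Replacing $v_{i_0}^j$ by the block mean of $\theta$ can only decrease the left side. Summing over blocks gives
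$$\|(\mathrm{Id}-P_{j+1})\theta\|_2^2\le\frac{25}4\,2^{j-k}V_{k,j}.$$
Substitute this in (4). ∎

*Proof of the theorem.* Fix a run and let $u$ be the best parameter in hindsight. By the definition of $e_i$,
$$\nabla_\theta l_i(\pi_{\theta_i},\psi_N)=g_i-2Ge_i.$$
Strong convexity therefore gives
$$l_i(\pi_{\theta_i},\psi_N)-l_i(\pi_u,\psi_N)\le\langle g_i-2Ge_i,\theta_i-u\rangle-\frac\alpha2\|\theta_i-u\|^2.\tag{5}$$

To complete the last epoch, continue the recursion beyond $N$, for the analysis only, with $g_i=\frac\alpha2(\theta_i-u)$ and $e_i=0$. The right side of (5) is zero at these indices. The added vectors have norm at most $L$, because strong convexity and the gradient bound imply $\alpha\|\theta-u\|^2\le2L\|\theta-u\|$ for all $\theta\in\mathcal K$.

Sum (5) and apply the two lemmas. The regret is at most
$$\sum_{k=0}^M\Bigg[\frac{4L^2}\alpha+\Big(2G\sigma_{k,k}\sqrt{U_k}-\frac\alpha4U_k\Big)+\sum_{j<k}\Big(5G\sigma_{k,j}\sqrt{V_{k,j}}-\frac{\alpha a_{k,j}}{32}V_{k,j}\Big)\Bigg].$$
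Maximizing over $U_k\ge0$ bounds the first parenthesis by $4G^2\sigma_{k,k}^2/\alpha$. Maximizing over $V_{k,j}\ge0$ bounds the second by $200G^2\sigma_{k,j}^2/(\alpha a_{k,j})$. Since $a_{k,k}\le1$, this proves (2). Substituting the stated weights gives (3).

For the last claim, expand the squares. The left side of (5) equals
$$l_i(\pi_{\theta_i},\psi_i)-l_i(\pi_u,\psi_i)+2\,\mathbb E_{s\in X_i}\langle\pi_{\theta_i}(s)-\pi_u(s),\ \psi_i(s)-\psi_N(s)\rangle.$$
Because $\|\pi_{\theta_i}(s)-\pi_u(s)\|\le\min\{\delta,GD\}$, this is at most
$$\langle g_i,\theta_i-u\rangle-\frac\alpha2\|\theta_i-u\|^2+2\min\{\delta,GD\}\varepsilon_i.$$
Use this bound in place of (5) for $i\in J$ and repeat the argument. ∎

### 7.2. Proof of Theorem 2

Let $X_i=\{s_i\}$ for distinct states $s_i$. We will construct observed labels $y_i$ and final labels $z_i$ with $y_N=z_N$. They define supervisors by $\psi_i\equiv y_i$ for $i<N$ and $\psi_N(s_i)=z_i$. Then $e_i=z_i-y_i$, whatever the learner does.

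**Step 1: reducing the budgets.** Admissibility gives $B_k^2\le\delta^2(\sum_{j\le k}2^{j/2})^2\le12\cdot2^k\delta^2$. We may assume
$$\sum_{k<M}2^{-k}B_k^2\le13\delta^2.\tag{6}$$
Indeed, if (6) fails, take the largest $k_0$ with $\sum_{k_0\le k<M}2^{-k}B_k^2\ge\delta^2$. This tail sum is at most $13\delta^2$, and
$$\sum_{k<k_0}B_k^2\le12\cdot2^{k_0}\delta^2\le12\sum_{k_0\le k<M}B_k^2.$$
Setting the budgets to zero for $k<k_0$ therefore ensures (6) and loses a factor of at most 13.

**Step 2: one epoch.** Fix $k<M$. Write $n=2^k$, $b_j=b_{k,j}$ and $b_{k+1}=0$. For $1\le j\le k$, define the amplitudes
$$r_j=\frac1{50}\big(2^{-j/2}b_j-2^{-(j+1)/2}b_{j+1}\big),\qquad R_k=\sum_{j=1}^k2^{j/2}r_j.$$
They are nonnegative by admissibility. Telescoping, together with $1-2^{-1/2}\ge1/4$ and $b_0\le\delta$, gives
$$\sum_{j\ge\max\{\ell,1\}}r_j\le\frac{2^{-\ell/2}b_\ell}{50}\quad(0\le\ell\le k),\qquad\frac{B_k-\delta}{200}\le R_k\le\frac{B_k}{50}.\tag{7}$$

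Draw independent uniform signs $\xi_i$ for $i\in T_k$, and one more sign $\xi'$. Different epochs use independent signs. Build a *final* sequence $\zeta$ and an *observed* sequence $\omega$ on $T_k$ as follows.

- Start with $\zeta_i=\omega_i=\delta\xi_i/16$.
- For each $1\le j<k$ and $I\in\mathcal I_{k,j+1}$, let $w_I$ be $r_j$ times the sign of the sum of $\xi_i$ over the middle half of $I$, with $\operatorname{sign}(0)=0$. Add $w_I$ to $\zeta_i$ on the first quarter of $I$, and to $\omega_i$ on the last quarter.
- If $k\ge1$, add $r_k\xi'$ to every $\zeta_i$.

This construction has three properties.

*Unpredictability.* Each $\omega_i$ is a function of $(\xi_t)_{t\le i}$. Each $\zeta_i$ is an odd function of $((\xi_t)_{t\ge i},\xi')$. Thus $\zeta_i$ has mean zero given $(\omega_t)_{t<i}$ and all earlier epochs.

*Boundedness.* By (7), $|\zeta_i|$ and $|\omega_i|$ are at most $\delta/16+\delta/50\le\delta/4$.

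*Cancellation.* On a block of length $2^\ell$, the contributions to $\zeta-\omega$ from scales $j<\ell$ sum to zero. Each other scale contributes at most $r_j$ per index. By (7), the block sum has absolute value at most $2^{\ell/2}b_\ell$.

**Step 3: the size of the epoch sum.** Let $Z_k=\sum_{i\in T_k}\zeta_i$, which has mean zero. Scale $j<k$ contributes $2^{j-1}\sum_Iw_I$, a sum over $n/2^{j+1}$ independent centered terms. Its $L^2$ norm is at most $\sqrt n\,2^{j/2}r_j$. The contribution $nr_k\xi'$ obeys the same bound with $j=k$. By the triangle inequality,
$$\mathbb EZ_k^2\le n\Big(\frac\delta{16}+\frac{B_k}{50}\Big)^2.\tag{8}$$

For a lower bound, put $\Xi=n^{-1/2}\sum_{i\in T_k}\xi_i+\xi'$, so that $\mathbb E\Xi^2=2$. A sum $S$ of $m$ independent uniform signs satisfies, by Hölder's inequality,
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{m/3}\ge\frac{\sqrt m}2.$$
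The middle half of $I\in\mathcal I_{k,j+1}$ has $2^j$ elements. Hence $\mathbb E[w_I\Xi]\ge2^{j/2}r_j/(2\sqrt n)$. Summing over blocks and scales, and using (7), gives
$$\mathbb E[Z_k\Xi]\ge\sqrt n\Big(\frac\delta{16}+\frac{R_k}8\Big)\ge\frac{\sqrt n\,(\delta+B_k)}{1600}.$$
By Cauchy–Schwarz,
$$\mathbb EZ_k^2\ge\frac{n(\delta+B_k)^2}{2\cdot1600^2}.\tag{9}$$

**Step 4: joining the epochs.** Define the martingale
$$\mu_0=0,\qquad\mu_{k+1}=\mu_k+\frac{Z_k}{2^{k+1}-1}.$$
Call epoch $k<M$ *active* if $|\mu_0|,\dots,|\mu_k|\le\delta/4$. This event is independent of the signs of epoch $k$. By (6) and (8),
$$\mathbb E\mu_M^2\le\sum_{k<M}2^{-k}\Big(\frac{2\delta^2}{256}+\frac{2B_k^2}{2500}\Big)\le\frac{\delta^2}{64}+\frac{26\delta^2}{2500}\le\frac{\delta^2}{32}.$$
Kolmogorov's maximal inequality shows that each epoch is active with probability at least $1/2$.

In an active epoch, set $z_i=\mu_k+\zeta_i$ and $y_i=\mu_k+\omega_i$. At every other iteration, including all $i\ge2^M$, set $y_i=z_i$ equal to the mean of $z_1,\dots,z_{i-1}$. All labels lie in $[-\delta/2,\delta/2]$, and $y_N=z_N$. The cancellation property proves part 1 of the theorem.

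By induction, at the start of an active epoch $k\ge1$ the earlier final labels have mean $\mu_k$. An active epoch thus increases the sum of squared deviations of the final labels from their mean by exactly
$$\sum_{i\in T_k}\zeta_i^2-\frac{Z_k^2}{2^{k+1}-1}.$$
This formula also holds for $k=0$. Other iterations leave the sum unchanged, and its final value is the loss of the best constant policy.

By unpredictability, any learner has conditional expected loss at least $\mathbb E\zeta_i^2$ at each iteration of an active epoch. Its loss elsewhere is nonnegative. Using (9),
$$\mathbb E\,\mathrm{Regret}_N\ge\sum_{k<M}\frac12\cdot\frac{\mathbb EZ_k^2}{2^{k+1}}\ge\frac1{8\cdot1600^2}\sum_{k<M}(\delta^2+B_k^2).$$
Since $G^2/\alpha=1/2$, part 2 follows. ∎

### 7.3. Proofs of Corollaries 1 and 2

Each of the three terms defining the default weights sums to at most one over $j$. Therefore
$$\frac1{a_{k,j}}\le3\min\big\{k+1,\ (j+1)(j+2),\ (k-j+1)(k-j+2)\big\}.\tag{10}$$

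*Corollary 1.* Cauchy–Schwarz gives $\sigma_{k,j}^2\le2^{j-k}\sum_{i\in T_k}\|e_i\|^2$. Since $\sum_{m\ge0}(m+1)(m+2)2^{-m}=16$, the third bound in (10) implies
$$\sum_j\frac{\sigma_{k,j}^2}{a_{k,j}}\le48\sum_{i\in T_k}\|e_i\|^2.\tag{11}$$
For (a), apply Theorem 1 with $J=\{i:G^2\varepsilon_i/\alpha>\min\{\delta,GD\}\}$, and use (11) for the remaining errors.

For (b), use the first bound in (10) and $\sum_j\sigma_{k,j}^2\le(\sum_j\sigma_{k,j})^2$.

For (c), note that $\sigma_{k,j}(e)^2\le2\sigma_{k,j}(e')^2+2\sigma_{k,j}(e'')^2$. Apply (11) to $e'$. For $e''$, use $\mathbb E\sigma_{k,j}(e'')^2\le\nu^2$ and $\sum_j1/a_{k,j}\le3(k+1)^2$. ∎

*Corollary 2.* The array $b_{k,j}=\delta2^{-kp}2^{j(h-1/2)}$ is admissible. Type $(p,h)$ is exactly the block condition in part 1 of Theorem 2 for this array. Up to constants depending on $h$,
$$B_k^2\asymp\delta^22^{-2kp}\times\begin{cases}1&h<1/2,\\(k+1)^2&h=1/2,\\2^{k(2h-1)}&h>1/2.\end{cases}$$
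In these three cases, the second, first and third bounds in (10), respectively, give $\sum_jb_{k,j}^2/a_{k,j}=O(B_k^2)$. Summing $\delta^2+B_k^2$ over $k\le M$, or over $k<M$, gives the stated orders. Apply Theorems 1 and 2. ∎

### 7.4. Proof of Proposition 1

Take constant policies $\pi_\theta=\theta$ on $[-2,2]$, so that $G=1$ and $\alpha=2$. Define supervisors from labels $y_i,z_i$ as in Section 7.2. Before projection, the OGD update is
$$\theta_{i+1}=\theta_i+\eta_i(y_i-\theta_i),\qquad\eta_i=c/i.$$
For $c=1$ this is the running mean of the labels, which is also DAgger's least-squares fit.

Let $N=2n$ with $n>c$, and let $m\le n/4$ be a power of two. Set $y_i=z_i=0$ outside $T=\{n,\dots,2n-1\}$, so that $\theta_n=0$. Divide $T$ into periods, each made of four quarters of length $m$, and assign these values:

| Quarter | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $y_i$ | $0$ | $1$ | $0$ | $-1$ |
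| $e_i=z_i-y_i$ | $m^{-1/2}$ | $0$ | $-m^{-1/2}$ | $0$ |

Every block $I$ has $|\sum_{i\in I}e_i|\le\min\{|I|,m\}/\sqrt m\le\sqrt{|I|}$. The errors thus have type $(0,1/2)$.

On $T$ we have $\eta_i<1$, so projection is inactive. For $n\le i\le2n$,
$$\theta_i=\sum_{t=n}^{i-1}q_ty_t,\qquad q_t=\eta_t\prod_{s=t+1}^{i-1}(1-\eta_s)\in[0,c/n].$$
The weights are monotone in $t$, because $q_{t+1}/q_t=t/(t+1-c)$. The partial sums of $y$ lie in $[0,m]$. Summation by parts gives $|\theta_i|\le H:=2cm/n$.

Compare with the parameter $0$. Iterations outside $T$ contribute nonnegatively, so
$$\mathrm{Regret}_N\ge\sum_{i\in T}\big[(\theta_i-y_i)^2-y_i^2\big]-2\sum_{i\in T}e_i\theta_i.$$
The update gives the identity
$$(\theta_i-y_i)^2-y_i^2=\frac{\theta_i^2-\theta_{i+1}^2}{\eta_i}+\eta_i(y_i-\theta_i)^2-\theta_i^2.$$
Since $1/\eta_i$ is increasing, the first sum is at least $-(2/c+1)nH^2=-(8c+4c^2)m^2/n$.

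Suppose $H\le1/8$. For $i$ in the first quarter of a period,
$$\theta_{i+2m}-\theta_i\ge\frac{cm}{2n}-\frac{2cm}nH\ge\frac{cm}{4n}.$$
There are $n/4$ such indices, so $-2\sum_{i\in T}e_i\theta_i\ge c\sqrt m/8$. Therefore
$$\mathrm{Regret}_N\ge\frac{c\sqrt m}8-(8c+4c^2)\frac{m^2}n.$$
Choose $m$ to be a power of two in $[\kappa n^{2/3}/2,\ \kappa n^{2/3}]$, where $\kappa>0$ is sufficiently small in terms of $c$. For large $n$, the conditions $m\le n/4$ and $H\le1/8$ hold, and the right side is $\Omega(n^{1/3})$. ∎
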